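# Ranks are locally the only infinite-dimensional smooth invariance of efficient classification rules

Claude

*Autonomous unpublished manuscript*

We study the transformations under which a classification rule can be invariant if it is asymptotically Bayes risk efficient for all parent distributions. Near each point of a dense open set there are coordinates in which the smooth families of symmetries of such a rule transform some coordinates one at a time, and act on the others through a finite-dimensional Lie algebra. For data in that neighborhood, the rule uses the former coordinates only through their ranks. For groups of diffeomorphisms of $\mathbb R^d$ containing the changes of location and scale, we obtain a global necessary and sufficient condition: in suitable linear coordinates, the group must permute and monotonically transform some coordinates and act on the rest by rational maps of bounded degree.

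*AMS subject classifications.* Primary 62H30; Secondary 62G20, 58H05.

*Key words and phrases.* Nonparametric classification, universal consistency, invariance, ranks.

## 1. Introduction and summary

This paper concerns the symmetries that a classification rule can have while approaching the Bayes risk for every pair of parent distributions. Gordon and Olshen (1978) constructed such rules which are unaffected by strictly monotone transformations of the separate coordinates. That group is infinite-dimensional, and one might expect it to be one example among many. We show that, locally and among smooth symmetries, it is the only source of infinite-dimensional invariance.

Stone (1977) proved that nearest neighbor rules are efficient for all distributions. Monotone invariance was discussed by Anderson (1966), and Devroye (1978) obtained it for nearest neighbor rules based on ranks. Biau, Devroye, Dujmović and Krzyżak (2012) gave an affine invariant estimate, consistent under a density and a continuity assumption. They proposed looking for consistent methods invariant under large classes of nonlinear transformations. Our theorems describe what that search can find. Ng (2004) and Abbe and Boix-Adserà (2022) used invariance under compact groups to bound sample size or computation from below. For the groups excluded here, no sample size suffices.

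The nearest work in geometry is the structure theory of transitive infinite pseudogroups (Cartan (1909), Guillemin (1968)). We do not use it, since our groups need not be transitive, analytic, or defined by differential equations.

(1.01) The observation space $M$ is a smooth, second countable manifold of dimension $d$. The pairs $(X_0,Y_0),(X_1,Y_1),\dots$ are independent and identically distributed. The label $Y_i$ is 1 with probability $\pi$ and 0 otherwise, and $X_i$ has distribution $F$ or $G$ accordingly. A *rule* is a sequence of Borel functions
$$T_n(X_0,\dots,X_n;Y_1,\dots,Y_n)\in[0,1],\qquad n\ge1,$$
giving the probability that $X_0$ is assigned to $F$. Its risk is $E|T_n-Y_0|$.

A rule is *efficient* if its risk tends to the Bayes risk for all $F,G,\pi$. It is *discriminating* if, whenever $\pi=\frac12$ and $F,G$ have disjoint compact supports, its risk is below $\frac12$ for at least one $n$. Efficient rules are discriminating. A rule is *$\Gamma$-invariant* if $T_n$ is unchanged when any one member of the group $\Gamma$ is applied to all of $X_0,\dots,X_n$.

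(1.02) A *path* in $\Gamma$ is a family of diffeomorphisms $\gamma_t\in\Gamma$, $|t|<\varepsilon$, such that $\gamma_t(x)$ is smooth in $(t,x)$ and $\gamma_0$ is the identity. Its *velocity* is the vector field $\partial\gamma_t/\partial t$ at $t=0$. We write $\mathfrak g$ for the set of all velocities.

(1.03) **THEOREM.** *Let $\Gamma$ be a group of diffeomorphisms of $M$, and suppose that some $\Gamma$-invariant rule is discriminating. Then each point of a dense open subset of $M$ has a coordinate neighborhood $U=I_1\times\dots\times I_k\times N$, for some $0\le k\le d$, with coordinates $u_j$ in intervals $I_j$ and $w$ in a ball $N\subset\mathbb R^{d-k}$, such that the following hold.*

*(a) Every $v\in\mathfrak g$ has on $U$ the form*
$$v=\sum_{j=1}^k a_j(u_j)\frac{\partial}{\partial u_j}+h(w),$$
*and the vector fields $h$ on $N$ which occur form a finite-dimensional Lie algebra.*

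*(b) If two finite sequences of points of $U$ have the same $w$-coordinates and the same ranks, ties included, in each $u_j$, then a member of $\Gamma$ carries one to the other.*

The theorem applies to any efficient rule, with $\Gamma$ the group of all diffeomorphisms that leave it invariant. By (a), the smooth symmetry of the rule on $U$ is finite-dimensional except along the axes $u_j$. By (b), along those axes the rule is a rank rule.

Theorem (1.03) is local, and its condition is in general only necessary; see (5.04). Invariance under location and scale removes both limitations.

(1.04) **THEOREM.** *Let $\Gamma$ be a group of diffeomorphisms of $\mathbb R^d$ containing all maps $x\mapsto\lambda x+b$, $\lambda>0$. The following are equivalent.*

*(i) Some $\Gamma$-invariant rule is discriminating.*

*(ii) Some $\Gamma$-invariant rule is efficient.*

*(iii) There are linear coordinates $(u_1,\dots,u_k,w)$, $0\le k\le d$, and an integer $\delta$, such that every $\gamma\in\Gamma$ has the form*
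$$\gamma(u,w)=\big(\varphi_1(u_{\sigma(1)}),\dots,\varphi_k(u_{\sigma(k)}),\psi(w)\big).$$
*Here $\sigma$ is a permutation, the $\varphi_j$ are strictly monotone, and each coordinate of $\psi$ is a quotient of polynomials of degree at most $\delta$.*

Section 2 identifies the directions in which a point can move while finitely many others are held fixed. Section 3, the center of the argument, shows that such motion is stopped only by ties in a coordinate. Section 4 proves the two theorems and constructs efficient rules. Section 5 treats nonsmooth maps, smooth densities and tests. There we show that the group of monotone transformations and permutations of the axes is maximal among groups of homeomorphisms having an efficient rule.

(1.05) *Two groups in the plane.* Under the maps $(x_1,x_2)\mapsto(x_1,\varphi(x_2))$, with $\varphi$ increasing, a test point can slide vertically while the training points stay fixed. It is stopped when it ties with one of them in $x_2$. These barriers become dense as the sample grows, and they locate the point.

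Under the maps $(x_1,x_2)\mapsto(x_1,x_2+p(x_1))$, with $p$ any polynomial, a test point whose first coordinate is untied meets no barrier. No invariant rule then separates a uniform distribution on a square from a vertical translate of it. We shall see that, locally, every infinite-dimensional family of smooth motions behaves in one of these two ways.

## 2. Orbits and free directions

Throughout Sections 2 and 3, $\Gamma$ is a group of diffeomorphisms. It acts on $M^n$ one point at a time, and we write $p\sim q$ for tuples in the same orbit. A field $v$ has the value $v(p)=(v(p_1),\dots,v(p_n))$ at a tuple $p$, and $V(p)=\{v(p):v\in V\}$. The $r$-*jet* of a function at a point is its Taylor polynomial of degree $r$. A function is *flat* at a point if all its jets there vanish.

Part (b) of the first lemma is a form of the orbit theorem of Sussmann (1973) and Stefan (1974).

(2.01) **LEMMA.** *(a) The set $\mathfrak g$ is a vector space preserved by $\Gamma$. Its closure, under locally uniform convergence of all derivatives, is a Lie algebra.*

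*(b) Let $\zeta$ be a smooth vector field on an open subset of $M^n$, with $\zeta(p)\in\mathfrak g(p)$ throughout. Then each integral curve of $\zeta$ lies in one orbit.*

PROOF. Paths can be composed, rescaled in time and conjugated. If $\gamma_t$ has velocity $v$, the derivative of $(\gamma_t)_*v'$ at $0$ is $-[v,v']$. These facts and continuity of the bracket give (a).

For (b), choose paths $\gamma^1,\dots,\gamma^r$ whose velocities give a basis of $\mathfrak g(p)$, and put $g(s)=\gamma^1_{s_1}\cdots\gamma^r_{s_r}$. For small $s$, the points $g(s)p$ form an $r$-dimensional submanifold of the orbit of $p$. Its tangent space at $q=g(s)p$ is spanned by velocities of the paths $\tau\mapsto g(s+\tau e_i)g(s)^{-1}$. It therefore equals $\mathfrak g(q)$, which has dimension $r$ by (a). So the integral curve through $p$ stays in this submanifold for a short time. Connectedness of the time interval completes the proof. ∎

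The next lemma is the only statistical step in the proof of (1.03). It uses a theorem of Mycielski (1964); see Kechris (1995, Theorem 19.1). If $S$ is a nonempty perfect Polish space and the sets $E_n\subset S^{n+1}$ are comeager, there is a Cantor set in $S$ all of whose $(n+1)$-tuples of distinct points lie in $E_n$, for every $n$.

(2.02) **LEMMA.** *Let $U=(-2,2)\times B$ be a chart with coordinates $(t,y)$. Suppose that for each $n$ there is a dense open set $A_n\subset B\times U^n$ such that*
$$((t,y),z)\sim((t',y),z)\qquad\text{for all }(y,z)\in A_n\text{ and }t,t'\in[-1,1].$$
*Then there are $F,G$ with disjoint compact supports for which, when $\pi=\frac12$, every invariant rule has risk $\frac12$ for every $n$.*

PROOF. Put $U_0=(-1,0)\times B$ and $e=(1,0)$. Let $E_n$ consist of those $s\in U_0^{n+1}$ for which
$$\big(y(s_i),(s_j+\epsilon_je)_{j\ne i}\big)\in A_n\qquad\text{for all }i\text{ and all }\epsilon\in\{0,1\}^{n+1}.$$
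This set is dense and open. If $s\in E_n$, moving one point at a time shows that $(s_j+\epsilon_je)_j\sim s$ for every $\epsilon$.

Let $F$ be a nonatomic distribution on the Cantor set given by Mycielski's theorem, and let $G$ be its translate by $e$. We may write $X_i=S_i+(1-Y_i)e$, where the $S_i$ are independent draws from $F$, independent of the labels. Almost surely $(X_i)_{i\le n}\sim(S_i)_{i\le n}$. Hence $T_n=T_n(S_0,\dots,S_n;Y_1,\dots,Y_n)$, which is independent of $Y_0$. ∎

(2.03) *Free directions.* Call a subspace of $\mathfrak g$ *large* if it has finite codimension. Fix a nonempty open set $U^*\subset M$. Let $k$ be the least value of $\max_{x\in U}\dim V(x)$ over large $V$ and nonempty open $U\subset U^*$.

Take a minimizing pair. Shrink $U$ so that $D(x)=V(x)$ has dimension $k$ throughout $U$ and has a frame consisting of members of $V$. Then enlarge $V$ to contain all members of $\mathfrak g$ tangent to $D$ on $U$. The following properties hold, and they survive further shrinking of $U$.

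**(D1)** *If $V'$ is large, then $V'(x)\supset D(x)$ on a dense open subset of $U$.* Indeed $V'\cap V$ is large, and $k$ is minimal.

**(D2)** *If a smooth 1-form $c$ on an open subset of $U$ does not vanish identically on $D$, the functions $c(v)$, $v\in V$, span an infinite-dimensional space.* Otherwise the kernel of $v\mapsto c(v)$ would be large and would violate (D1).

**(D3)** *If $v\in\mathfrak g$ and $\xi$ is a section of $D$, then $[v,\xi]$ is a section of $D$. In particular, $D$ is integrable.* For $\gamma\in\Gamma$, the space $\gamma_*V$ is large, so (D1) gives $\gamma_*D=D$ on $U\cap\gamma U$. Now differentiate along a path.

**(D4)** *There is a ball $O\subset M^{n_0}$, for some $n_0$, such that any $v\in\mathfrak g$ vanishing at a tuple of $O$ belongs to $V$.* The quotient $\mathfrak g/V$ is a finite-dimensional space of sections of $TM/D$. Evaluation at a suitable finite tuple is therefore injective on it, and remains so at nearby tuples.

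We also need an elementary fact about finite-dimensional spaces of functions.

(2.04) **LEMMA.** *Let $f_1,\dots,f_s$ be smooth on a ball, with linearly independent $r$-jets at every point. Suppose that the $(r+1)$-jet of a smooth function $f$ lies in the span of theirs at each point of a dense set. Then $f$ is a linear combination of $f_1,\dots,f_s$ with constant coefficients.*

PROOF. By continuity, $\partial^\alpha f=\sum c_i\,\partial^\alpha f_i$ everywhere for $|\alpha|\le r+1$, with smooth $c_i$. Differentiating the equations with $|\alpha|\le r$ gives $\sum dc_i\,\partial^\alpha f_i=0$. Hence $dc_i=0$. ∎

(2.05) Let $\Lambda$ be a finite-dimensional space of smooth functions. The dimension of the space of their Taylor series at $x$ is bounded and lower semicontinuous. It is therefore locally constant on a dense open set, whose points we call *regular* for $\Lambda$. By (2.04), there is an $r$ such that every sufficiently small ball about a given regular point has two properties.

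(a) A member of $\Lambda$ whose $r$-jet vanishes at one point of the ball vanishes on the ball.

(b) A smooth function whose Taylor series at each point of a dense subset is that of some member of $\Lambda$ agrees on the ball with one member of $\Lambda$.

## 3. Axes

We now produce the coordinates $u_j$. Assume in this section that $k\ge1$.

(3.01) An *axis* is a smooth function $u$ on an open set, with $du$ nowhere zero, such that $d(vu)\wedge du=0$ for every $v\in\mathfrak g$. Thus $vu$ is locally a function of $u$.

(3.02) **PROPOSITION.** *If some invariant rule is discriminating, then on some nonempty open subset of $U$ there are $k$ axes whose differentials are linearly independent on $D$.*

Let $l$ be the largest number of axes with this independence property on any nonempty open subset of $U$, and shrink $U$ to such a subset. Suppose that $l<k$. Choose a nonvanishing section of $D$ which annihilates these $l$ axes. After shrinking and rescaling we may take $U=(-2,2)\times B$, with $B$ a ball and this section equal to $\partial_t$. By maximality of $l$,

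(3.03) every axis $u$ on an open subset of $U$ satisfies $\partial_tu=0$.

In particular $d\ge2$. We shall verify the hypothesis of (2.02).

For a subspace $V'\subset\mathfrak g$, let $\operatorname{ord}_xV'$ be the least order of vanishing at $x$ of a product $v_1\wedge\dots\wedge v_k$ with $v_i\in V'$. It is infinite if all these products are flat. Call $x$ *good* if $\operatorname{ord}_xV'<\infty$ for every large $V'$. The set of good points is $\Gamma$-invariant.

Two lemmas are needed, and both are stated under the present assumptions. The first will ensure that barriers to motion lie in smooth hypersurfaces. The second says that no invariant hypersurface blocks the direction $\partial_t$.

(3.04) **LEMMA.** *The good points are comeager in $U$.*

(3.05) **LEMMA.** *Let $\theta(y,z)\in(-2,2)$ be smooth on a nonempty open subset of $B\times M^\nu$. Then some $v\in\mathfrak g$ fails to be everywhere tangent to the hypersurface $\{t=\theta(y,z)\}$ of $U\times M^\nu$.*

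PROOF OF (3.04). By (D1) and induction, each nonempty open subset of $U$ contains, for each $n$, points $x_1,\dots,x_n$ such that $V$ maps onto $\bigoplus D(x_i)$. Choose fields witnessing this for every $n$ and every set of a countable base. They span a space $V_0\subset V$ of countable dimension for which (D2) still holds.

Use the frame of $D$ to regard members of $V_0$ as $\mathbb R^k$-valued functions. The algebra generated by their components and the constants is an increasing union of finite-dimensional spaces $\Lambda_j$. Let $R$ be the comeager set of points regular for all $\Lambda_j$. Define
$$C_j(x)=\{c\in\Lambda_j^k:\ \text{for each }v\in V_0\text{ there is }f\in\Lambda_j\text{ with }c\cdot v-f\text{ flat at }x\}.$$

Fix $x\in R$. Since $\Lambda_j^k$ is finite-dimensional, finitely many $v$ suffice to define the subspace $C_j(x)$. For these $v$, all the functions $c\cdot v-f$ lie in one $\Lambda_{j'}$. By (2.05a), the members of $\Lambda_{j'}$ that are flat at $x'$ are the same for all $x'$ near $x$. Thus $C_j(x')\subset C_j(x)$ for $x'$ near $x$. By considering points of least dimension, we see that $C_j$ is locally constant on a dense, relatively open subset $R_j$ of $R$. The set $\bigcap R_j$ is comeager. We show that its points are good.

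Suppose that $x\in\bigcap R_j$ is not good. Then $V_0$ has a subspace $V_1$ of finite codimension such that all $k\times k$ determinants with columns in $V_1$ are flat at $x$. Among minors with columns from $V_1$, take a largest one that is not flat at $x$, counting the empty minor as 1. Border it with an unused row and a variable column $v$. Expansion along that column gives an expression $c\cdot v$. One entry of $c$ is not flat at $x$, while $c\cdot v$ is flat at $x$ for every $v\in V_1$.

Choose $j$ so large that $c\in\Lambda_j^k$ and $c\cdot v\in\Lambda_j$ for $v$ in a complement of $V_1$ in $V_0$. Then $c\in C_j(x)$, so $c\in C_j(x')$ for all $x'\in R$ near $x$. By (2.05b), there is one ball about $x$ on which every $c\cdot v$, $v\in V_0$, agrees with a member of $\Lambda_j$. Since $c$ is not identically zero there, this contradicts (D2) for $V_0$. ∎

The next argument propagates the vanishing of a jet along a family of hypersurfaces. That idea is familiar from finite jet determination in CR geometry (Baouendi, Ebenfelt and Rothschild (1999)).

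PROOF OF (3.05). Suppose that every $v=(v^t,v^y)$ is tangent. Then
$$v^t(\theta,y)-d_y\theta\,[v^y(\theta,y)]=d_z\theta\,[v(z)].\tag{3.06}$$
For fixed $z$, the right side, as a function of $y$, lies in the span $\Lambda_z$ of the finitely many functions $\partial\theta/\partial z_a(\cdot,z)$.

The dimension of the space of Taylor series of $\Lambda_z$ at $y$ is bounded and lower semicontinuous in $(y,z)$. Restrict $\theta$ to a small product $B'\times Z$ of balls about a point where this dimension is greatest. By (2.04), there is then an $r$ such that, for every $z\in Z$, a member of $\Lambda_z$ with zero $r$-jet at one point vanishes on $B'$.

If $d_z\theta$ were identically zero, (3.06) would make all of $\mathfrak g$ tangent to a graph $t=\theta(y)$. This is impossible because $\partial_t\in\mathfrak g(x)$. So we may shrink again and assume that $d_z\theta$ is nowhere zero. There are two cases.

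*Case 1: $d_z\theta(y_0,z)$ and $d_z\theta(y_1,z)$ are linearly independent for some $y_0,y_1,z$.* Choose a curve $z(\tau)$ through $z$ along which $\theta(y_0,z(\tau))$ has a constant value $t_0$, while $\theta(y_1,z(\tau))$ has nonzero derivative. The graphs of the functions $\theta(\cdot,z(\tau))$ all pass through $x_0=(t_0,y_0)$, and together they cover an open set.

Let $V'$ be the large subspace of fields with zero $r$-jet at $x_0$. For $v\in V'$ and $z=z(\tau)$, the left side of (3.06) has zero $r$-jet at $y_0$. It belongs to $\Lambda_z$, so it vanishes on $B'$. Thus $V'$ is tangent to all these graphs. Consequently $\partial_t\notin V'(x)$ throughout an open set, contrary to (D1).

*Case 2: these covectors are always proportional.* Fix $y_0$ and put $\rho(z)=\theta(y_0,z)$. Then $d_z\theta$ is a nonzero multiple of $d\rho$. Locally, therefore, $\theta=\tilde\theta(y,\rho(z))$ with $\partial\tilde\theta/\partial\rho\ne0$. Solve $t=\tilde\theta(y,u)$ for $u=u(t,y)$, and note that $\partial_tu\neq0$.

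The hypersurface is now $\{u(x)=\rho(z)\}$. Tangency says that $(vu)(x)=d\rho[v(z)]$ whenever $u(x)=\rho(z)$. Hence $vu$ is constant on the level sets of $u$. So $u$ is an axis, contrary to (3.03). ∎

PROOF OF (3.02). Fix $n$ and put $\nu=n_0+n$. For $z\in M^\nu$, let $\mathfrak g_z$ be the large subspace of fields vanishing at $z$, and set
$$m(x,z)=\operatorname{ord}_x\mathfrak g_z .$$
This function on $M^{\nu+1}$ is $\Gamma$-invariant. Let $\Omega$ be the dense open subset of $O\times U^n$ on which $\dim\mathfrak g(z)$ is locally constant. By (D4), for $(x,z)\in U\times\Omega$ we have $m(x,z)=0$ exactly when $\mathfrak g_z(x)=D(x)$.

Near a point of $\Omega$, the spaces $\mathfrak g_z$ have a common finite-dimensional complement in $\mathfrak g$. The projection $v^z$ of a field $v$ onto $\mathfrak g_z$ along this complement depends smoothly on $z$. It follows that $m$ is upper semicontinuous on $U\times\Omega$. We claim that

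(3.07) the set of $(y,z)\in B\times\Omega$ such that $m((t,y),z)>0$ for some $t$ is meager.

If $m((t,y),z)=\infty$, then $(t,y)$ is not good. By (2.01b), the segment $(-2,2)\times\{y\}$ lies in one orbit, so none of its points is good. Lemma (3.04) and the Kuratowski–Ulam theorem show that these $y$ form a meager set.

Next fix $1\le q<\infty$ and a point of $\Sigma=\{m=q\}$ in $U\times\Omega$. Some component of some $v_1^z\wedge\dots\wedge v_k^z$ has order exactly $q$ in $x$ at that point. It has an $x$-derivative $\phi(x,z)$ of order $q-1$ with $d_x\phi\ne0$ there. Work in a neighborhood on which $d_x\phi\neq0$. In it $m\le q$, so $\Sigma$ is a relatively closed subset of the smooth hypersurface $W=\{\phi=0\}$.

Project $W$ to $B\times\Omega$ by deleting $t$. The image of the critical set $\{\partial_t\phi=0\}$ is $\sigma$-compact, and is null by Sard's theorem. It is therefore meager. On the remainder $W_1$ of $W$, the projection is a local diffeomorphism.

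If $\Sigma$ had interior in $W_1$, then near some point $\Sigma$ would coincide with a graph $t=\theta(y,z)$. Since $m$ is invariant, every $v\in\mathfrak g$ would be tangent to that graph, contrary to (3.05). Thus $\Sigma\cap W_1$ is nowhere dense in $W_1$, and its image is meager. Countably many neighborhoods and values of $q$ suffice, so (3.07) follows.

The set of $(y,z)\in B\times\Omega$ for which $m((t,y),z)=0$ for all $t\in[-1,1]$ is therefore dense, and it is open. Where $m=0$, the field $(\partial_t,0,\dots,0)$ lies in $\mathfrak g(x,z)$. By (2.01b), the first point can be moved along $[-1,1]\times\{y\}$ without leaving the orbit. Deleting the first $n_0$ entries of $z$ gives the set $A_n$ required by (2.02). No invariant rule is then discriminating. Hence $l=k$. ∎

## 4. Ranks and the construction of efficient rules

We first complete the local theorem. It suffices to find one chart with properties (a) and (b) inside the arbitrary open set $U^*$, since the union of all such charts is then dense and open.

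PROOF OF (1.03a). Take the axes $u_1,\dots,u_k$ of (3.02); none are needed if $k=0$. By (D3) and the Frobenius theorem, there are local coordinates $w$ on the space of leaves of $D$. Then $(u,w)$ are coordinates on a box $I_1\times\dots\times I_k\times N$.

For $v\in\mathfrak g$, the function $vu_j$ depends on $u_j$ alone. For a section $\xi$ of $D$, (D3) gives $\xi(vw)=v(\xi w)-[v,\xi]w=0$, so $vw$ depends on $w$ alone. The map $v\mapsto h$ annihilates $V$, so its image is finite-dimensional. That image is closed, and by (2.01a) it is a Lie algebra. ∎

PROOF OF (1.03b). Regard members of $V$ as vector fields on the disjoint union $L$ of the intervals $I_j$, and let $\mathfrak l$ be the Lie algebra they generate. We show in four steps that, after the intervals are shrunk, members of $\mathfrak l$ take arbitrary values on any finite subset of $L$. The first step is Lie's classical calculation on the line.

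*Step 1: every jet occurs at every point.* Each $I_j$ contains a point at which some member of $\mathfrak l$ vanishes to order exactly 3. Otherwise 2-jets would determine 3-jets. Lemma (2.04), applied on a subinterval where the space of 2-jets has constant dimension, would then contradict (D2).

At such a point some member of $\mathfrak l$ is nonzero. Bracketing with it gives the orders 2, 1 and 0. The bracket of fields of orders 2 and $q\ge3$ has order $q+1$. So all orders, and hence all finite jets, occur. The presence of all 3-jets is an open condition, so we may shrink $I_j$ to make it hold throughout.

*Step 2: if $p\ne q$ in $L$, some $e\in\mathfrak l$ has $e(q)=0\ne e(p)$.* For points in different intervals this holds because $V$ spans $D$. For points in one interval, use Step 1 to choose $a,b\in\mathfrak l$ and shrink the interval so that $a\ne0$ and $b/a$ is strictly monotone. Take $e=b-(b/a)(q)\,a$.

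*Step 3: for each $r$, the members of $\mathfrak l$ with zero $r$-jet at $q$ have every jet at $p$.* Since $e(q)=0$, the operator $\operatorname{ad}e=[e,\cdot]$ acts on the finite-dimensional space of $r$-jets at $q$. Some nonzero polynomial $P$ annihilates this action. Thus all members of $P(\operatorname{ad}e)\mathfrak l$ have zero $r$-jet at $q$. In a coordinate $s$ centered at $p$ with $e=\partial_s$, the same operator is $P(d/ds)$. This maps the polynomials onto themselves, so Step 1 gives the assertion.

*Step 4: interpolation.* Let $p,q_1,\dots,q_n$ be distinct, and fix a coordinate $s$ centered at $p$. Choose $b_i\in\mathfrak l$ with zero $n$-jet at $q_i$, and with $n$-jet at $p$ equal to that of $\partial_s$ for $i=1$ and that of $s\partial_s$ for $i>1$. The bracket $[\cdots[[b_1,b_2],b_3],\dots,b_n]$ vanishes at every $q_i$ and equals $\partial_s$ at $p$.

Now let $S\subset U^n$ be the set of tuples with prescribed $w$-coordinates and prescribed ranks and ties. It is a convex, relatively open subset of an affine space. The members of $\mathfrak l$ are tangent to $S$, and by Step 4 they span its tangent spaces. By (2.01), their flows stay within orbits. Each orbit therefore meets $S$ in a relatively open set. Since $S$ is connected, it lies in one orbit. ∎

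We turn to the existence of rules. The next proposition adapts the partition and martingale argument of Gordon and Olshen. It uses the fact that when a real algebraic group acts algebraically on a real variety, the orbits of its real points are locally closed in the ordinary topology (Zimmer (1984, Theorem 3.1.3)).

(4.01) **PROPOSITION.** *Let $K$ and $N$ be the real points of a linear algebraic group and of a variety on which it acts algebraically. There is an efficient rule on $\mathbb R^k\times N$ which is invariant under $K$, and under strictly monotone transformations and permutations of the first $k$ coordinates.*

PROOF. Write $X_i=(u^i,w^i)$. Consider the following countably many questions about a point $(u,w)$:

- Is $u_j<u^i_j$? Is $u_j>u^i_j$?
- Does the $K$-orbit of $(w,w^1,\dots,w^i)$ meet a given member of a countable base of $N^{i+1}$?

The answers are Borel, and are invariant under $K$ and under increasing transformations. List the questions, with repetitions if necessary, so that the $m$th involves only $X_1,\dots,X_m$. The first $m$ answers define nested partitions $Q_m$, each with at most $2^m$ cells. Put $m=\lfloor\frac12\log_2n\rfloor$, and classify by the majority vote of $X_{m+1},\dots,X_n$ within the cells of $Q_m$.

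There are at most $2^{\sqrt n}$ labelings of these cells. By Hoeffding's inequality and a union bound, the conditional risk of the vote exceeds that of the best labeling by an amount tending to zero in probability.

We check that, almost surely, the answers separate the points of a set of full measure. For $u_j$, discard the union of the nondegenerate closed intervals of probability zero, which is a null set. The closed interval between any two remaining values contains a sample value, and that value separates them.

For $w$, the stabilizers of $(w^1,\dots,w^i)$ are decreasing algebraic subgroups, so they are constant from some $i_0$ on. The final stabilizer fixes every $w^i$, and hence fixes the support of their distribution pointwise. Suppose that $w,w'$ in the support give the same answers. The orbits of $(w,w^1,\dots,w^{i_0})$ and $(w',w^1,\dots,w^{i_0})$ then have the same closure. Being locally closed, they coincide. So the stabilizer carries $w$ to $w'$, and $w=w'$.

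Countably many Borel sets that separate the points of a Borel set generate its Borel $\sigma$-field. Martingale convergence now shows that the risk of the best labeling of $Q_m$ tends to the Bayes risk. Finally, average the rule over the permutations and sign changes of $u_1,\dots,u_k$. This preserves efficiency and supplies the remaining invariance. ∎

In the proof of (1.04), the passage from polynomial vector fields to rational maps is an idea of Koecher (1969). Representing points by their isotropy algebras is also classical.

PROOF OF (1.04). Clearly (ii) implies (i).

*Assume (i).* Take the chart constructed above, translated to contain the origin. The constant fields belong to $\mathfrak g$, so (D3) shows that $D$ is constant. If $u$ is an axis, every constant directional derivative of $du$ is proportional to $du$. Thus $u$ is locally a function of a linear form. We may therefore take $(u,w)$ to be linear coordinates, with (1.03a) holding on a small box about the origin.

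Dilations preserve $\mathfrak g$, so (1.03a) holds on every dilate of this box, with the same finite dimension for the space of fields $h$. It therefore holds on all of $\mathbb R^d$. Let $\mathfrak h$ be the resulting algebra of fields $h$, and let $V$ now denote the large subspace on which $h=0$. By translation, (D1) and (D2) hold on all of $\mathbb R^d$.

The algebra $\mathfrak h$ contains the fields $\partial_i=\partial/\partial w_i$ and $\mathcal E=\sum w_i\partial_i$. Differentiation with respect to $w_i$ is a linear operator on $\mathfrak h$. Dilations conjugate it to each of its positive multiples, so it is nilpotent. Hence $\mathfrak h$ consists of polynomial fields of bounded degree.

Let $\gamma\in\Gamma$. Applying (D1) to $\gamma_*V$ shows that $\gamma$ preserves $D$. So $w\circ\gamma=\psi(w)$ for a diffeomorphism $\psi$, which preserves $\mathfrak h$.

Each $u_j\circ\gamma$ is an axis, and is therefore a function of a linear form $\ell$. Since $\gamma$ preserves $D$, the form $\ell$ involves some $u_i$. For $v\in V$, the function $v\ell$ is a linear combination of $a_1(u_1),\dots,a_k(u_k)$, and also equals $f(\ell)$ for some $f$. If $\ell$ involved a second coordinate, a mixed second derivative would give $f''=0$. Then $a_i$ would be affine for every $v\in V$, contrary to (D2). Thus $u_j\circ\gamma=\varphi_j(u_{\sigma(j)})$. Since $\gamma$ is a diffeomorphism, $\sigma$ is a permutation and $\varphi_j$ is strictly monotone.

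The pulled-back fields satisfy
$$\psi^*\mathcal E=\sum_i\psi_i\,\psi^*\partial_i .$$
All these fields lie in $\mathfrak h$, and the $\psi^*\partial_i$ are independent at every point. Cramer's rule expresses each $\psi_i$ as a quotient of polynomials whose degrees are bounded independently of $\gamma$. This proves (iii).

*Assume (iii).* If $k=d$, apply (4.01) with $N$ a point. Otherwise the maps $\psi$ form a group $\Psi$ containing the changes of location and scale of $w$. Let $\mathfrak h$ now be the span of all $\psi_*\partial_i$ and $\psi_*\mathcal E$, $\psi\in\Psi$.

Each member of $\mathfrak h$ is the velocity of a path in $\Psi$. Each of its components $f$ is therefore a pointwise limit of quotients of polynomials of degree at most $\delta+1$. Normalize the coefficients of the denominators and pass to a subsequence. We obtain $Qf=P$, with $Q\not\equiv0$ and $\deg P\le\delta+1$. If $f$ has zero $(\delta+1)$-jet at the origin, then $P=0$, and so $f=0$. Hence $\mathfrak h$ is finite-dimensional.

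Send $w$ to the subspace $\mathfrak h_w$ of fields vanishing at $w$. This is a continuous map into a Grassmannian $N$ of $\mathfrak h$. It is injective, because the field $\mathcal E-\sum b_i\partial_i$ vanishes only at $b$. Also $\psi_*\mathfrak h_w=\mathfrak h_{\psi(w)}$. Apply the rule of (4.01), with $K=GL(\mathfrak h)$, to the observations $(u,\mathfrak h_w)$. It is $\Gamma$-invariant. It is efficient because an injective Borel transformation does not change the Bayes risk. ∎

## 5. Extensions

For the monotone group itself, smoothness can be dispensed with. Let $\mathcal M$ be the group of maps $x\mapsto(\varphi_1(x_{\sigma(1)}),\dots,\varphi_d(x_{\sigma(d)}))$, where $\sigma$ is a permutation and the $\varphi_j$ are homeomorphisms of the line. By (4.01), it has an efficient invariant rule.

(5.01) **THEOREM.** *Let $f$ be a homeomorphism of $\mathbb R^d$ not in $\mathcal M$. Every rule invariant under both $\mathcal M$ and $f$ has risk $\frac12$ for every $n$, whenever $\pi=\frac12$ and $F,G$ have nonatomic one-dimensional marginals.*

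PROOF. Necessarily $d\ge2$. Call two points *tied* if they share a coordinate. Suppose first that $f$ takes tied pairs to tied pairs. Let $P$ be a hyperplane $\{x_i=c\}$, and let $p\in P$. The $d$ closed sets $\{x\in P:f_j(x)=f_j(p)\}$ cover $P$, so one has interior in $P$. By invariance of domain, $f(P)$ contains a relatively open piece of a hyperplane $P'=\{x_j=f_j(p)\}$.

Every point of $f(P)$ is tied with all points of this piece, so $f(P)\subset P'$. Being open and closed in $P'$, it equals $P'$. Two distinct hyperplanes of this kind are parallel exactly when they are disjoint. So $f$ permutes the $d$ parallel families, and $f\in\mathcal M$, a contradiction.

Thus some tied pair $p,q$ has an untied image. After a perturbation, $p$ and $q$ share exactly one coordinate. Consider orbits of the group generated by $\mathcal M$ and $f$. A tuple without ties is interior to its orbit, and hence so is any tuple whose image under $f$ has no ties.

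Take a tuple whose only tie is between two points in one coordinate. A member of $\mathcal M$ carries those two points to $p,q$. A small change of the other points, which preserves all ranks, then makes the image under $f$ free of ties. So the original tuple is interior to its orbit, and the two ways of breaking its tie are equivalent.

Adjacent transpositions generate all rankings. All tuples of a given length without ties are therefore equivalent. Almost surely, $T_n$ depends only on $Y_1,\dots,Y_n$. ∎

The distributions constructed in (2.02) live on Cantor sets. For analytic groups, the obstruction already appears among smooth densities.

(5.02) **PROPOSITION.** *Suppose that $M$ and the members of $\Gamma$ are real analytic, and form $\mathfrak g$ from the paths analytic in $(t,x)$. Then the conclusion of (1.03) holds even if the rule is required to be discriminating only for $F,G$ with smooth densities.*

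PROOF. Use analytic charts and axes throughout. The axis produced in Case 2 of (3.05) is analytic when $\theta$ is. In the proof of (3.02), the set $\Omega$ has full measure in the connected set $O\times U^n$. The order $m$ is finite on $U\times\Omega$, by (D1) and analytic continuation.

Locally, $\{m\ge q\}$ is the common zero set of the $x$-derivatives of order less than $q$ of the products $v_1^z\wedge\dots\wedge v_k^z$. These are analytic functions. So $\Sigma\cap W_1$, having empty interior, is null in $W_1$. The set in (3.07) is thus null, and the sets $A_n$ and $E_n$ have full measure. In (2.02) we may now take for $F$ any distribution with a smooth density of compact support in $U_0$. ∎

(5.03) *Two-sample tests.* For the pair constructed in (2.02), every invariant statistic of two independent samples has the same distribution under $(F,G)$ as under $(F,F)$. Theorem (1.03) therefore also holds if $\Gamma$ has an invariant test, of level less than 1, that is consistent against all alternatives.

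On the line, monotone transformations produce every smooth compactly supported change of a positive density, and this is why rank tests are distribution-free. When $d\ge2$, no group with a consistent invariant test can do the same, even to first order along paths. A path changes a smooth density $f$ at the rate $-\operatorname{div}(fv)$. By (1.03a), the $r$-jets of these rates at a point of $U$ span a space of dimension at most $k(r+2)+O(1)$. The space of all $r$-jets has dimension $\binom{r+d}{d}$, which is larger for large $r$.

(5.04) *Scope.* Theorem (1.03) has no unrestricted converse, because it concerns only paths. A hyperbolic automorphism of the torus generates a group with $\mathfrak g=0$. That group acts ergodically on every $M^n$. So for $\pi=\frac12$ every invariant rule has risk $\frac12$ whenever $F$ and $G$ have densities.

The exceptional set in (1.03) cannot be removed either. If one increasing diffeomorphism acts on both coordinates of the plane, the conclusion holds with $k=2$ off the diagonal and fails on it. When $\Gamma$ is transitive, the chart can be transported to every point, and there is no exceptional set.
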